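# Monotone cuts by path counting

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Boros, Hammer and Hooker that a minimum monotone cut in an acyclic network can be found as an ordinary minimum cut, after a change of capacities alone. Like the original proof, ours assumes that every arc lies on a path from the source to the sink, and we show that this assumption cannot be dropped. We choose one such path through each arc, give all the paths the same weight, and count how often they cross a cut. The constants of the theorem are unchanged, and the new capacities can be computed in linear time. We also rederive the application to monotone boolean regression and, correcting one degenerate case, the description of maximum likelihood estimates under symmetric errors.

## 1. Introduction

Fitting a monotone boolean function to noisy data amounts to dividing the observed points into a lower and an upper set at least cost. In network terms, one seeks a cheapest *monotone* cut, that is, a cut whose source side is entered by no arc. Boros, Hammer and Hooker [1, theorem 2] showed that this constraint can be absorbed into the capacities, without enlarging the network. Our purpose is to simplify the proof. A small network shows the whole idea.

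### 1.1. AN EXAMPLE

Take the vertices $s,u,v,t$ and the arcs $(s,u)$, $(s,v)$, $(u,v)$, $(u,t)$, $(v,t)$. Give $(s,v)$ capacity 2, $(u,t)$ capacity 1, and the other arcs capacity 0. The cheapest cut has source side $\{s,v\}$. It is not monotone, because $(u,v)$ enters this set.

Now choose an $s$–$t$ path through each of the five arcs: $sut$ twice, $svt$ twice, and $suvt$ once. Add 8 units of capacity along each of the five paths. Every monotone cut is crossed five times and gains 40. The remaining cut is crossed six times, since $suvt$ leaves $\{s,v\}$ twice, and it gains 48. The cheapest cut is now the cheapest monotone cut (table 1).

Table 1. Cut capacities in the example.

| Source side | Monotone | Before | After |
|---|---|---|---|
| $\{s\}$ | yes | 2 | 42 |
| $\{s,u\}$ | yes | 3 | 43 |
| $\{s,u,v\}$ | yes | 1 | 41 |
| $\{s,v\}$ | no | 0 | 48 |

### 1.2. ADVANTAGES OF COMPLETE PATHS

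The idea of raising capacities along paths comes from [1]. There, each arc $(i,j)$ is given two partial paths, one from $i$ to the sink and one from the source to $j$. Their weights are inversely proportional to the out-degree of $i$ and the in-degree of $j$. Whether a partial path meets a cut depends on where its endpoint lies. The proof therefore treats the two sides of the cut separately, regroups the weights by vertex, and then bounds the degrees to estimate the cost of a backward arc.

A complete path meets *every* cut. We can thus work with one family of paths and one weight, and the regrouping and the degree estimates disappear. What remains is a single identity, which uses no result about flows. A suitable choice of paths also lowers the time for computing the capacities from the $O(|N||A|)$ of [1] to $O(|N|+|A|)$, where $N$ and $A$ are the sets of vertices and arcs.

The ingredients are familiar. Our count is the path form of the fact that a flow has the same net value across every cut [3]. Cuts that meet each path exactly once are studied in [8], and capacity changes that shift all cuts by a constant in [7]. Flows that are large on every arc are used to find a *maximum* monotone cut, by arguments about residual networks; see [5] and [2, section 2.2]. Picard's device of infinite-capacity arcs [6] gives a short reduction for the minimum monotone cut, but it adds a reverse arc for every arc, which is what the theorem is meant to avoid. Our contribution is the observation that one complete path per arc, with equal weights, proves the theorem of [1] directly and with its exact constants.

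### 1.3. OUTLINE OF THE PAPER

Section 2 fixes the notation. Section 3.1 contains the whole proof of the theorem, section 3.2 treats the running time, and section 3.3 explains the role of the path assumption. Section 4 returns to boolean regression, including the other theorem of [1], which concerns maximum likelihood.

## 2. Basic concepts

Let $G=(N,A)$ be an acyclic directed graph with distinct vertices $s$ and $t$, and with a real capacity $c_a\ge 0$ on each arc $a$. As in [1], arcs are ordered pairs of vertices. Acyclicity then gives $|A|\le |N|^2/2$. We write $c(B)=\sum_{a\in B}c_a$ for $B\subseteq A$. Paths are directed, and we identify a path with its set of arcs.

A set $S\subset N$ with $s\in S$ and $t\notin S$ determines the *cut*

$$C_S=\{(i,j)\in A : i\in S,\ j\notin S\}.$$

We regard a cut as given together with $S$, and call it *monotone* if no arc enters $S$.

We say that $G$ satisfies the *path assumption* if $A$ is nonempty and every arc lies on an $s$–$t$ path. This is tacit in [1], whose proof starts by choosing paths from $s$ to $i$ and from $j$ to $t$ for every arc $(i,j)$. Under this assumption no arc enters $s$, since such an arc would close a cycle. Hence at least one monotone cut exists, namely $C_{\{s\}}$.

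## 3. Minimum monotone cuts

### 3.1. REDUCTION TO AN ORDINARY CUT

THEOREM 1 (Boros, Hammer and Hooker [1, theorem 2])

Let $G=(N,A)$ be an acyclic directed graph that satisfies the path assumption, with nonnegative capacities $c$, and let $M>\frac12|N|\,c(A)$. There are nonnegative capacities $\tilde c$ on $A$ for which the minimum cuts of $(N,A,\tilde c)$ are exactly the minimum monotone cuts of $(N,A,c)$, and every monotone cut satisfies

$$\tilde c(C_S)=M|N|+c(C_S). \tag{1}$$

*Proof*

Put $\lambda=M|N|/|A|$, so that $\lambda\ge 2M/|N|>c(A)$. For each arc $a$, choose an $s$–$t$ path $P_a$ through $a$, and add $\lambda$ to the capacity of every arc of $P_a$. The resulting capacities $\tilde c$ satisfy, for every cut,

$$\tilde c(C_S)=c(C_S)+\lambda\sum_{a\in A}|P_a\cap C_S|. \tag{2}$$

Every path $P_a$ leaves $S$ at least once. If $C_S$ is monotone, no path can return to $S$, so the sum in (2) equals $|A|$ and (1) follows. Otherwise some arc $a$ enters $S$, and $P_a$ leaves $S$ both before and after $a$. The sum is then at least $|A|+1$, so that

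$$\tilde c(C_S)\ge M|N|+\lambda>M|N|+c(A).$$

By (1), this exceeds the new capacity of every monotone cut. The minimum is therefore attained only on monotone cuts, and on these $\tilde c$ and $c$ differ by a constant. □

### 3.2. COMPUTING THE CAPACITIES

Any choice of paths will do. Tracing them one at a time takes $O(|N||A|)$ steps, which is the bound in [1]. We can do better by letting the paths share their beginnings and their ends. We count arithmetic operations as single steps, and we ignore isolated vertices when choosing paths.

For each $v\ne s$ fix an entering arc $(\alpha(v),v)$, and for each $v\ne t$ fix a leaving arc $(v,\omega(v))$. For $a=(k,l)$, let $P_a$ consist of an *initial part* from $s$ to $k$, the arc $a$, and a *final part* from $l$ to $t$. The initial part is found by iterating $\alpha$ from $k$, and the final part by iterating $\omega$ from $l$. Both iterations stop because $G$ is acyclic.

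Let $I(v)$ and $J(v)$ count the arcs $a$ for which the initial part and the final part of $P_a$, respectively, visit $v$. An initial part that visits $v$ either ends there or continues to a vertex $j$ with $\alpha(j)=v$. Conversely, an initial part that visits such a $j$ arrives from $v$. The final parts behave symmetrically. With $d^+$ and $d^-$ denoting out-degree and in-degree, we have

$$I(v)=d^+(v)+\sum_{j:\,\alpha(j)=v}I(j),\qquad J(v)=d^-(v)+\sum_{i:\,\omega(i)=v}J(i). \tag{3}$$

We can evaluate $I$ in reverse topological order and $J$ in topological order, in linear time. An arc $(i,j)$ lies on its own path, on $I(j)$ initial parts if $\alpha(j)=i$, and on $J(i)$ final parts if $\omega(i)=j$. It has no other occurrences. Thus

$$\tilde c_{ij}=c_{ij}+\lambda\bigl(1+[\alpha(j)=i]\,I(j)+[\omega(i)=j]\,J(i)\bigr), \tag{4}$$

where a bracket is 1 when its condition holds and 0 otherwise.

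A minimum $s$–$t$ cut in a directed network with nonnegative capacities can be found in $O(|N|^3)$ steps [4]. This gives the following.

COROLLARY 1

Under the hypotheses of theorem 1, the capacities $\tilde c$ can be computed in $O(|N|+|A|)$ steps, and a minimum monotone cut in $O(|N|^3)$ steps.

### 3.3. THE PATH ASSUMPTION

The statement in [1] speaks of an arbitrary acyclic graph, but the reduction can fail without the path assumption. Delete $(s,u)$ from the example of section 1.1. The only minimum monotone cut is then

$$C_{\{s,u,v\}}=\{(u,t),(v,t)\},$$

and it contains the nonmonotone cut $C_{\{s,v\}}=\{(v,t)\}$. Any nonnegative capacities that make the first a minimum cut make the second one as well.

One might ask only that *some* minimum cut for $\tilde c$ be a minimum monotone cut for $c$ and satisfy (1). If there is no $s$–$t$ path, even this is impossible, since the minimum cut has capacity $0<M|N|$. If there is such a path $P$, it holds for a trivial reason. The vertices from which $s$ is reachable define a monotone cut, so a minimum monotone cut exists; let $\gamma$ be its capacity. Give the arcs of $P$ capacity $M|N|+\gamma$ and all other arcs capacity 0. Every monotone cut meets $P$ exactly once, and so is a minimum cut of capacity $M|N|+\gamma$.

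In practice the path assumption is easy to arrange. If no arc enters $s$ or leaves $t$, add the missing arcs $(s,v)$ for $v\ne s$ and $(v,t)$ for $v\ne t$, with capacity 0. The graph remains acyclic and now satisfies the assumption. No new arc can enter a source side, so the capacity and the monotonicity of each cut are unaffected. Theorem 1 applies to the enlarged graph with the same $M$.

## 4. Boolean regression

### 4.1. MONOTONE FUNCTIONS

Let $X$ be a nonempty finite set of observed points with a given strict partial order $\prec$. Suppose that the outcomes 0 and 1 were recorded $t^0(x)$ and $t^1(x)$ times at $x$. A function $f:X\to\{0,1\}$ makes

$$e(f)=\sum_{x:\,f(x)=1}t^0(x)+\sum_{x:\,f(x)=0}t^1(x) \tag{5}$$

errors. It is *monotone* if $x\prec x'$ implies $f(x)\le f(x')$.

We use a variant of the usual closure network [6], on the vertex set $X\cup\{s,t\}$. For each $x\in X$, take an arc $(s,x)$ of capacity $t^0(x)$ and an arc $(x,t)$ of capacity $t^1(x)$. For each pair $x\prec x'$, take an arc $(x,x')$ of capacity 0. This network is acyclic and satisfies the path assumption.

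The rule $S=\{s\}\cup f^{-1}(0)$ matches functions with cuts, and $c(C_S)=e(f)$ by (5). An arc enters $S$ precisely when it is a pair $x\prec x'$ with $f(x)=1$ and $f(x')=0$. Monotone functions therefore correspond to monotone cuts, and corollary 1 yields the bound of [1, section 5.1].

COROLLARY 2

A monotone function with the fewest errors can be found by one minimum cut computation, in $O(|X|^3)$ steps.

Exchanging $t^0$ and $t^1$ gives a monotone function with the most errors.

### 4.2. MAXIMUM LIKELIHOOD ESTIMATION

Theorem 1 of [1] explains why these two extremes matter. It is derived there from the convexity of the maximized likelihood. For completeness, we obtain it by a direct comparison.

Suppose that each of $n\ge1$ observations is wrong independently, with the same unknown probability $p\in[0,1]$. A function with $e$ errors has likelihood

$$\ell(e,p)=p^e(1-p)^{n-e},$$

where $0^0=1$. On $(0,1)$ the logarithmic derivative in $p$ is $(e-np)/(p(1-p))$, so the maximum $L(e)$ over $p$ is attained only at $p=e/n$. A *maximum likelihood estimate* (MLE) in a class $F$ is a function $f\in F$ that maximizes $L(e(f))$, and the accompanying estimate of $p$ is $e(f)/n$.

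THEOREM 2 (cf. [1, theorem 1])

Let $F$ be a nonempty class of boolean functions on $X$. Let $f_1\in F$ have the fewest errors, $e_1$, and let $f_2\in F$ have the most, $e_2$. Then $f_1$ is an MLE if $e_1\le n-e_2$, and $f_2$ is an MLE if $e_1\ge n-e_2$. When $e_1<e_2$, each condition is also necessary.

*Proof*

If $0\le e<e'\le n/2$, then $p=e'/n$ satisfies $p\le 1-p$, and so

$$L(e')=\ell(e',p)\le \ell(e,p)<L(e).$$

Also $L(e)=L(n-e)$, by exchanging $p$ and $1-p$. The MLEs are therefore exactly the functions that minimize $\min\{e(f),n-e(f)\}$. The least value of this quantity on $F$ is $\min\{e_1,n-e_2\}$, which proves sufficiency.

Now let $e_1<e_2$. If $e_1>n-e_2$, then both $e_1$ and $n-e_1$ exceed $n-e_2$, so $f_1$ is not an MLE. If $e_1<n-e_2$, then both $e_2$ and $n-e_2$ exceed $e_1$, so $f_2$ is not an MLE. □

The restriction $e_1<e_2$ in the last sentence of the theorem is absent from [1], but it is needed. If $e_1=e_2$, every member of $F$ is an MLE, whichever way the inequality goes.
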